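\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Kink estimation in stochastic regression\\ by intersecting two polynomial fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the rate of convergence stated by Wishart and Kulik
for locating a kink in random design regression with long-range dependent (LRD)
errors or predictors. A polynomial is fitted on each side of the kink, and one
Newton step locates their intersection. The proof needs only second moments and
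the ergodic theorem. For LRD predictors it gives the rate $n^{-s/(2s+1)}$,
without the dependence term of the original bound. For LRD errors it gives the
same rate unless the scale function is rougher than the regression function and
the memory exceeds an explicit threshold. Beyond that threshold we show that
the original statement is false.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider observations $\{X_i,Y_i\}_{i=1}^n$ generated by
\begin{equation}
  Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i ,
  \label{eq:model}
\end{equation}
where the regression function $\mu$ and the scale function $\sigma$ are unknown,
and either the errors $\varepsilon_i$ or the design variables $X_i$ are LRD.
The slope of $\mu$ jumps by an amount $a\neq0$ at one point $\theta$, called the
kink, and the problem is to estimate $\theta$.

In the usual smoothness class for this problem the higher derivatives of $\mu$
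agree on the two sides of $\theta$. The right and left Taylor polynomials of
$\mu$ at $\theta$ therefore differ by exactly $a(x-\theta)$. So $\theta$ is the
root of a line, and that line can be estimated by least squares from data that
stay clear of the kink. Our proof is built on this observation.

\subsection{Existing Results}

Comparing one-sided smoothers is a classical way to find a change point in a
function or a derivative; see \citet{Muller} and \citet{HC}. The optimal rate
was obtained by \citet{GTZ} in a white noise model. They first localise the
change point to within one bandwidth, and then find a zero crossing of a
smoothed higher derivative. This method was developed for kinks in fixed design
regression by \citet{CR}, for LRD noise by \citet{Wishart}, and for confidence
sets by \citet{BH}.

The closest work is \citet{WK}, who carried the method over to model
\eqref{eq:model}. We refer throughout to the arXiv version of their paper. In
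the notation of Section~\ref{sec:prelim}, their Theorem~1 asserts that if
$\mu\in\mathscr F_s(\theta)$, $\sigma\in\mathscr G_r$ and $s\wedge r\ge3$, then
some estimator satisfies
\begin{equation}
 |\widehat\theta-\theta|=
 \begin{cases}
  \Oh_p\big(n^{-s/(2s+1)}\big) & \text{under Assumption (A)},\\[2pt]
  \Oh_p\big(n^{-s/(2s+1)}\vee n^{-\alpha_x/2}L(n)\big) & \text{under Assumption (B)}.
 \end{cases}
 \label{eq:WK}
\end{equation}
Their argument transforms the design by its distribution function. It then uses
special high-order kernels, a separation lemma, iterated logarithm and
exponential martingale bounds, central limit theorems, extreme value limits and
rates for quantile processes. None of these is needed below.

We keep the two stages of \citet{GTZ}, and our other ingredients also have
precedents. Intersecting two fitted curves is standard in two-phase regression
\citep{Hinkley}. For noiseless data, finding the cell that contains a corner and
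intersecting polynomials extrapolated from both sides is the subcell resolution
method of \citet{Harten} and \citet{ACDD}. Our analysis of a single fit is the
usual one for local polynomials \citep[Section~1.6]{Tsybakov}; cellwise
polynomial fits under long memory are studied by \citet{CDM} for estimating the
regression function itself. Centring at conditional densities is the device of
\citet{WM}. That LRD errors act on an independent design mainly through their
sample mean is known from shape estimation \citep{KR,KL}. Our contribution is to
combine these ideas into a direct proof, to improve the second line of
\eqref{eq:WK}, and to find the range in which the first line is true.

\subsection{Article Outline}

Section~\ref{sec:prelim} lists the assumptions and Section~\ref{sec:main} states
the results. Section~\ref{sec:method} defines the estimator and derives its rate
from one lemma. That lemma is proved in Section~\ref{sec:appendix}, followed by
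the counterexample, which plays no part in the proof of the rate.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Smoothness Assumptions}

The design takes values in an open interval $\mathcal X$, which may be unbounded
and need not be known. We work with the classes of \citet{WK}, for integers
$s,r\ge3$.

\begin{definition}
Let $\theta\in\mathcal X$. A continuous function $\mu$ belongs to
$\mathscr F_s(\theta)$ if it is $s-1$ times differentiable away from $\theta$,
its one-sided derivatives at $\theta$ satisfy
\[
 a:=\mu'(\theta_+)-\mu'(\theta_-)\neq0,\qquad
 \mu^{(i)}(\theta_+)=\mu^{(i)}(\theta_-)\quad(2\le i\le s-1),
\]
and, as $x\to0_\pm$,
\begin{equation}
 \mu'(\theta+x)=\sum_{i=0}^{s-2}\frac{\mu^{(i+1)}(\theta_\pm)}{i!}\,x^i+\Oh(|x|^{s-1}).
 \label{eq:class}
\end{equation}
The corresponding class without a kink, $\mathscr G_s$, consists of the $s-1$
times differentiable functions that have the expansion \eqref{eq:class} about
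every point.
\end{definition}

Let $\mu\in\mathscr F_s(\theta)$ and $\sigma\in\mathscr G_r$, and put
$g(x)=\mu(x)-a(x-\theta)_+$. We use only two consequences of the definition.
First, $g$ and $\sigma$ are continuously differentiable on $\mathcal X$. Second,
integrating \eqref{eq:class} gives polynomials $p_g,p_\sigma$ of degree less
than $s$ such that, as $x\to\theta$,
\begin{equation}
 g(x)=p_g(x)+\Oh(|x-\theta|^s),\qquad
 \sigma(x)=p_\sigma(x)+\Oh(|x-\theta|^{s\wedge r}).
 \label{eq:taylor}
\end{equation}

\subsection{Dependence Assumptions}

\begin{definition}
A causal LRD linear process with parameter $\alpha\in(0,1]$ is a sequence
$\xi_i=\mu_\xi+\sum_{j\ge0}c_j\eta_{i-j}$, where $c_0=1$ and
$c_j=j^{-(1+\alpha)/2}L(j)$ for $j\ge1$, with $L$ positive and slowly varying.
The $\eta_i$ are i.i.d.\ and centred with density $f_\eta$, and their variance
$\sigma_\eta^2$ is such that $\xi_i$ has variance one.
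\end{definition}

The errors are centred and independent of the design. The $X_i$ have
distribution function $F$ and a density $f$ that is continuous and positive on
$\mathcal X$. In addition, one of the following holds.
\begin{itemize}
\item[(A)] The $X_i$ are i.i.d., and $\{\varepsilon_i\}$ is a causal LRD linear
process with parameter $\alpha_\varepsilon$.
\item[(B)] The $\varepsilon_i$ are i.i.d.\ with finite variance, and $\{X_i\}$
is a causal LRD linear process with parameter $\alpha_x$ and Lipschitz $f_\eta$.
\end{itemize}
These assumptions are weaker than those of \citet{WK}, who also require higher
derivatives of $f$ or $f_\eta$, a Lipschitz quantile function, and global bounds
on $\sigma$.

Under (A), write $\bar\varepsilon=n^{-1}\sum_{i=1}^n\varepsilon_i$ and
$v_n=(\Exp\bar\varepsilon^2)^{1/2}\le1$. It is standard
\citep[Chapter~3]{GKS} that
\begin{equation}
 v_n\asymp n^{-\alpha_\varepsilon/2}L(n)\qquad\text{if }\alpha_\varepsilon<1 .
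 \label{eq:vn}
\end{equation}
If $\alpha_\varepsilon=1$, comparison of the coefficients gives
$v_n=\Oh(n^{-\alpha/2})$ for every $\alpha<1$.

We write $F_n$ for the empirical distribution function of the design, and
$|\cdot|$ for the Euclidean norm of the entries of a vector or matrix. Constants
$C$ may depend on the model but not on $n$, and need not be the same at each
occurrence.

\section{Main Result}
\label{sec:main}

Throughout, let
\[
 h=n^{-1/(2s+1)},\qquad \rho_n=n^{-s/(2s+1)}=h^s=(nh)^{-1/2}.
\]

\begin{theorem}
\label{thm:rate}
In model \eqref{eq:model}, let $\mu\in\mathscr F_s(\theta)$ and
$\sigma\in\mathscr G_r$ with $s\wedge r\ge3$. The estimator \eqref{eq:estimator},
which depends only on the data and on $s$, satisfies
\[
 |\widehat\theta-\theta|=
 \begin{cases}
  \Oh_p(\rho_n+v_nh^{s\wedge r}) & \text{under Assumption (A)},\\[2pt]
  \Oh_p(\rho_n) & \text{under Assumption (B)}.
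 \end{cases}
\]
In particular, the rate under (A) is $\rho_n$ whenever
\begin{equation}
 v_n=\Oh\big(n^{-(s-r)/(2s+1)}\big).
 \tag{C}\label{eq:C}
\end{equation}
\end{theorem}

Under (B) this contains \eqref{eq:WK} and removes the term
$n^{-\alpha_x/2}L(n)$. Under (A), condition \eqref{eq:C} is automatic if
$r\ge s$, and so in particular if $\sigma$ is constant. If $r<s$, it holds
exactly when $\alpha_\varepsilon>2(s-r)/(2s+1)$, or when there is equality and
$L(n)$ is bounded.

Condition \eqref{eq:C} is absent from the statement of \eqref{eq:WK}, but the
original argument relies on it. The stochastic order used in Section~4.6 of
\citet{WK} is derived under their bandwidth condition (A1),
$h^{2(s\wedge r)+1}n^{1-\alpha_\varepsilon}L^2(n)\to0$. At their final bandwidth
$h\asymp n^{-1/(2s+1)}$, this implies \eqref{eq:C}. The next theorem shows that
no other argument or estimator can dispense with the condition.

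\begin{theorem}
\label{thm:sharp}
Let $3\le r<s$. Suppose that (A) holds with $X_i$ uniform on $(0,1)$, Gaussian
$\eta_i$, and log-convex coefficients, that is, $c_j^2\le c_{j-1}c_{j+1}$ for
$j\ge1$. If \eqref{eq:C} fails, there is a $\sigma\in\mathscr G_r$ with
$1\le\sigma\le2$ and the following property. For every sequence of estimators
$\widetilde\theta_n$, even one that uses $\sigma$ and the law of the errors,
there are $\theta\in(0,1)$ and $\mu\in\mathscr F_s(\theta)$ for which
$|\widetilde\theta_n-\theta|$ is not $\Oh_p(\rho_n)$.
\end{theorem}

These models meet all the assumptions of \citet{WK}. A concrete case in which
the first line of \eqref{eq:WK} fails is $s=7$, $r=3$,
$\alpha_\varepsilon=1/2$ and $c_j=(1+j)^{-3/4}$.

\begin{Remark}
Log-convexity does not restrict the order of $L$. Given $\alpha$ and $L$, take
$u_0>0$ small and let $c_j$ be proportional to
$\int_0^{u_0}e^{-ju}u^{(\alpha-1)/2}L(1/u)\,du$. This sequence is log-convex by
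the Cauchy--Schwarz inequality. By Karamata's Abelian theorem it is asymptotic
to a constant multiple of $j^{-(1+\alpha)/2}L(j)$. Thus Theorem~\ref{thm:rate}
proves \eqref{eq:WK} for every choice of $s$, $r$, dependence parameter and
order of $L$ for which that assertion is true.
\end{Remark}

\section{Kink estimation method}
\label{sec:method}

\subsection{Construction of the Estimator}

For $j\in\mathbb Z$ put $t_j=jh$ and $I_j=[t_j,t_{j+1})$. Let $\widehat p_j$ be
the polynomial of degree less than $s$ that minimises
$\sum_{i:X_i\in I_j}(Y_i-p(X_i))^2$, or zero if the minimiser is not unique.
Measure the change of slope across $I_j$, and score the cell, by
\[
 A_j=\widehat p_{j+1}'(t_j)-\widehat p_{j-1}'(t_j),\qquad
 T_j=\min\{|A_j|,\;F_n(t_j),\;1-F_n(t_j)\}.
\]
The last two entries keep sparse cells in the tails of the design from being
selected. Only finitely many scores are non-zero. Let $\hat\jmath$ be the
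smallest maximiser of $T_j$, or zero if all scores vanish. Finally, take one
Newton step towards the intersection of the fits two cells to either side:
\begin{equation}
 \widehat\theta=t-\frac{D(t)}{D'(t)},\qquad\text{where }
 t=t_{\hat\jmath},\quad D=\widehat p_{\hat\jmath+2}-\widehat p_{\hat\jmath-2}.
 \label{eq:estimator}
\end{equation}
If $D'(t)=0$, set $\widehat\theta=t$.

\subsection{Probabilistic Behaviour of the Polynomial Fits}

Put $b=\bar\varepsilon$ under (A) and $b=0$ under (B), so that $b=\Oh_p(1)$.
Rewrite the model as
\begin{equation}
 Y_i=m(X_i)+\sigma(X_i)(\varepsilon_i-b),\qquad m=\mu+b\sigma .
 \label{eq:recentre}
\end{equation}
The random function $m$ has the same kink as $\mu$. The following lemma, proved
in Section~\ref{sec:appendix}, says that the fits estimate $m$ as accurately as
they would from independent data.

\begin{lemma}
\label{lem:fit}
Assume (A) or (B), and let $J\subset\mathcal X$ be a compact interval. There are
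events $\Omega_n$ with $P(\Omega_n)\to1$, and for each cell $I_j\subset J$ a
random vector $Z_j$ with $\Exp|Z_j|^2\le Ch^{2s}$, such that on $\Omega_n$
\begin{equation}
 |\widehat p_j(x)-q(x)|+h\,|\widehat p_j'(x)-q'(x)|
 \le C\Big(\sup_{I_j}|m-q|+|Z_j|\Big)
 \label{eq:fit}
\end{equation}
simultaneously for all cells $I_j\subset J$, all polynomials $q$ of degree less
than $s$, and all $x$ with $|x-t_j|\le2h$. The constants do not depend on $j$,
$q$ or $x$.
\end{lemma}

\subsection{Localisation Step}

Let $j_0$ be the non-random index with $\theta\in I_{j_0}$. We show that
\begin{equation}
 P(|\hat\jmath-j_0|\le1)\to1 .
 \label{eq:local}
\end{equation}
Put $\gamma=\min\{|a|,F(\theta),1-F(\theta)\}>0$, and define $x_-<\theta<x_+$ by
$F(x_-)=1-F(x_+)=\gamma/2$. Apply Lemma~\ref{lem:fit} with an interval $J$ whose
interior contains $[x_-,x_+]$. Since $J$ contains $\Oh(1/h)$ cells,
\[
 \Exp\max_{I_j\subset J}|Z_j|^2\le Ch^{2s-1}=o(h^2).
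\]
Let $m_0=g+b\sigma$ be the smooth part of $m$. For $t_j\in[x_-,x_+]$ and
$l=j\pm1$ with $l\ne j_0$, use \eqref{eq:fit} on the cell $I_l$ with
\[
 q(x)=m_0(t_j)+m_0'(t_j)(x-t_j)+a(x-\theta)\ind_{\{l>j_0\}} .
\]
As $g'$ and $\sigma'$ are uniformly continuous on $J$, we have
$\sup_{I_l}|m-q|=o_p(h)$, and hence
\[
 \widehat p_l'(t_j)=m_0'(t_j)+a\ind_{\{l>j_0\}}+o_p(1),
\]
both uniformly in such $j$ and $l$. Subtracting gives $A_{j_0}=a+o_p(1)$, and
$A_j=o_p(1)$ uniformly over $t_j\in[x_-,x_+]$ with $|j-j_0|\ge2$.

The design is stationary and ergodic, so $F_n\to F$ uniformly, almost surely.
If $t_j\notin[x_-,x_+]$, then $T_j\le F_n(x_-)\vee(1-F_n(x_+))$, which tends to
$\gamma/2$. Altogether,
\[
 T_{j_0}=\gamma+o_p(1),\qquad \sup_{|j-j_0|\ge2}T_j\le\gamma/2+o_p(1),
\]
and \eqref{eq:local} follows.

\subsection{Intersection Step}

Define
\[
 e_n=h^s+|b|h^{s\wedge r}+\sum_{1\le|l-j_0|\le3}|Z_l| .
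\]
The sum runs over six non-random indices, so it is $\Oh_p(h^s)$. Therefore $e_n$
has the order claimed in Theorem~\ref{thm:rate}, and in particular
$e_n=o_p(h)$. By \eqref{eq:taylor}, on each of these six cells $I_l$ the
function $m$ is within $Ce_n$ of the polynomial
\[
 q_l(x)=p_g(x)+b\,p_\sigma(x)+a(x-\theta)\ind_{\{l>j_0\}} .
\]
Work on the event $\Omega_n\cap\{|\hat\jmath-j_0|\le1\}$, whose probability
tends to one. There $|t-\theta|\le2h$, and $\hat\jmath-2<j_0<\hat\jmath+2$, with
$\hat\jmath\pm2$ among the six indices. So
$q_{\hat\jmath+2}(x)-q_{\hat\jmath-2}(x)=a(x-\theta)$, and \eqref{eq:fit} gives
\[
 |D(t)-a(t-\theta)|+h\,|D'(t)-a|\le Ce_n .
\]
Hence $|D'(t)|\ge|a|/2$ with probability tending to one, and in that case
\[
 |\widehat\theta-\theta|
 =\frac{\big|(t-\theta)\big(D'(t)-a\big)-\big(D(t)-a(t-\theta)\big)\big|}{|D'(t)|}
 \le Ce_n .
\]
This proves Theorem~\ref{thm:rate}.\qed

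\section{Mathematical Appendix}
\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\phi(u)=(1,u,\dots,u^{s-1})^T\ind_{[0,1)}(u)$ and
$\phi_j(x)=\phi((x-t_j)/h)$, and set
\[
 G_j=\frac1{nh}\sum_{i=1}^n\phi_j(X_i)\phi_j(X_i)^T,\qquad
 Z_j=\frac1{nh}\sum_{i=1}^n\phi_j(X_i)\sigma(X_i)(\varepsilon_i-b).
\]

\emph{The noise.} Under (B) the summands of $Z_j$ are centred and uncorrelated.
Under (A), condition on the errors. The summands are then independent, and their
means add up to zero, because the $X_i$ are identically distributed and
$\sum_i(\varepsilon_i-b)=0$. In both cases
\[
 \Exp|Z_j|^2\le\frac{\Exp|\phi_j(X_1)\sigma(X_1)|^2}{(nh)^2}\;
 \Exp\sum_{i=1}^n(\varepsilon_i-b)^2\le\frac C{nh}=Ch^{2s},
\]
since $f\sigma^2$ is bounded on $J$ and
$\sum_i(\varepsilon_i-b)^2\le\sum_i\varepsilon_i^2$.

\emph{The design.} Let $f_i$ be the conditional density of $X_i$ given the past,
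which means $(X_k)_{k<i}$ under (A) and $(\eta_k)_{k<i}$ under (B). Put
$\bar f_n=n^{-1}\sum_{i=1}^nf_i$. Under (A), $\bar f_n=f$. Under (B),
$f_i(x)=f_\eta(x-(X_i-\eta_i))$ is a stationary ergodic sequence with mean
$f(x)$, so almost surely $\bar f_n(x)\to f(x)$ for all rational $x$. These
functions share a Lipschitz constant, so the convergence is uniform on $J$. In
either case, with probability tending to one, $\bar f_n$ lies between two fixed
positive constants on $J$.

Now write
\[
 G_j=\int_0^1\phi(u)\phi(u)^T\,\bar f_n(t_j+hu)\,du+M_j .
\]
The matrix $M_j$ is a sum of martingale differences. By their orthogonality, and
because the cells are disjoint,
\[
 \Exp\sum_j|M_j|^2\le\frac1{(nh)^2}\sum_{i=1}^n\Exp\sum_j|\phi_j(X_i)|^4
 \le\frac{s^2}{nh^2}\to0 .
\]
The fixed matrix $\int_0^1\phi\phi^T$ is positive definite. So, for a suitable
$C$, the event $\Omega_n$ that every $G_j$ with $I_j\subset J$ has all its
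eigenvalues in $[1/C,C]$ has probability tending to one.

\emph{The fit.} Write
$(\widehat p_j-q)(x)=\sum_{k=0}^{s-1}\beta_k((x-t_j)/h)^k$. On $\Omega_n$, by
\eqref{eq:recentre}, the normal equations read
\[
 G_j\beta=\frac1{nh}\sum_{i=1}^n\phi_j(X_i)\,(m-q)(X_i)+Z_j .
\]
The number of design points in $I_j$ is $nh\,(G_j)_{11}\le Cnh$. Hence
$|\beta|\le C(\sup_{I_j}|m-q|+|Z_j|)$. For $|x-t_j|\le2h$ the left side of
\eqref{eq:fit} is at most $C|\beta|$, and the lemma follows.
\end{proof}

The rest of this section concerns only Theorem~\ref{thm:sharp}, whose hypotheses
we now assume. Since \eqref{eq:C} fails, $\alpha_\varepsilon<1$, and
\eqref{eq:vn} gives $v_n\to0$ and $nv_n^2\to\infty$.

The idea is that moving the kink slightly changes $\mu$ by a small step, while
shifting all the errors by a constant $\tau$ amounts to adding $\tau\sigma$ to
$\mu$. If $\sigma$ has a steep step near the kink, the two changes can be
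confused. The next lemma shows that a shift $\tau=o(v_n)$ cannot be detected.
Let $P_\mu^n$ denote the law of the $n$ observations and $d_{TV}$ the total
variation distance.

\begin{lemma}
\label{lem:tv}
If $\sigma\ge1$ and $\mu_0-\mu_1=\tau\sigma+\Delta$ with $\tau$ constant, then
\[
 d_{TV}(P^n_{\mu_0},P^n_{\mu_1})^2\le C\Big(\frac{\tau^2}{v_n^2}+n\int_0^1\Delta^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the lower triangular $n\times n$ matrix with entries $c_{i-j}$.
Given the design and $(\eta_i)_{i\le0}$, the vector $(Y_i/\sigma(X_i))_{i\le n}$
is Gaussian with covariance $\sigma_\eta^2\Gamma\Gamma^T$ under both laws. The
two means differ by $\tau\mathbf e+y$, where $\mathbf e=(1,\dots,1)^T$ and
$y_i=\Delta(X_i)/\sigma(X_i)$. The conditional distance is thus at most
$|\Gamma^{-1}(\tau\mathbf e+y)|/\sigma_\eta$. Since
$\Exp|y|^2\le n\int_0^1\Delta^2$, it suffices to show that $\Gamma^{-1}$ has
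operator norm at most $2$ and that $|\Gamma^{-1}\mathbf e|^2\le C/v_n^2$.

The theorem of \citet{Kaluza} states that, for a positive log-convex sequence
with $c_0=1$,
\[
 \Big(\sum_{j\ge0}c_jz^j\Big)^{-1}=1-\sum_{j\ge1}\pi_jz^j
 \qquad\text{with all }\pi_j\ge0 .
\]
The left side is positive on $[0,1)$, so $\sum_j\pi_j\le1$. The matrix
$\Gamma^{-1}$ has ones on the diagonal and $-\pi_j$ on the $j$th subdiagonal, so
its norm is at most $2$. The entries $u_i=1-\pi_1-\dots-\pi_{i-1}$ of
$\Gamma^{-1}\mathbf e$ are non-negative and non-increasing, whence
$1=\sum_{j=1}^ic_{i-j}u_j\ge u_i(c_0+\dots+c_{i-1})$. Karamata's theorem says
that $\sum_{j\le n}j^p\ell(j)\sim n^{p+1}\ell(n)/(p+1)$ for $p>-1$ and slowly
varying $\ell$. Applying it twice and using \eqref{eq:vn},
\[
 \sum_{i=1}^nu_i^2\le C\sum_{i=1}^n\frac{i^{\alpha_\varepsilon-1}}{L^2(i)}
 \le\frac{Cn^{\alpha_\varepsilon}}{L^2(n)}\le\frac C{v_n^2}.\qedhere
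\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use Le Cam's two-point method, together with Baire's theorem to obtain
failure at one fixed $\mu$. Let $C_b^s$ be the Banach space of functions on
$\mathbb R$ with bounded continuous derivatives of orders $0,\dots,s$, with norm
$\|\cdot\|_s$.

\emph{The scale function.} Fix an infinitely differentiable
$S:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
Let $x_1,x_2,\dots$ enumerate the rationals in $(0,1)$. For integers
$1=n_0<n_1<\cdots$ to be chosen, and $k\ge1$, put
\begin{gather*}
 w_k=(n_kv_{n_k}^2)^{-1/(2r+1)},\qquad \tau_k=v_{n_k}/k,\qquad d_k=2^{-k}\tau_kw_k^r,\\
 S_k(x)=2^{-k}w_k^r\,S\Big(\frac{x-x_k}{w_k}\Big),\qquad \sigma_k=1+\sum_{l<k}S_l .
\end{gather*}
Direct calculation gives
\begin{equation}
 n_kd_k^2w_k=(k2^k)^{-2},\qquad
 \big(k2^kd_k/\rho_{n_k}\big)^{2r+1}=v_{n_k}n_k^{(s-r)/(2s+1)} .
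 \label{eq:identities}
\end{equation}
The function $\sigma_k$ depends only on $n_1,\dots,n_{k-1}$, so we can choose
the $n_k$ successively to satisfy
\begin{equation}
 w_k\le1/n_{k-1},\qquad \tau_k\|\sigma_k\|_s\le1/k,\qquad d_k\ge k\rho_{n_k}.
 \label{eq:choice}
\end{equation}
Indeed, the first two inequalities hold for all large $n_k$. The third holds for
infinitely many, by \eqref{eq:identities} and the failure of \eqref{eq:C}.
Define $\sigma=1+\sum_{k\ge1}S_k$. As $w_k\le1$, the series converges in
$C_b^r$. Thus $\sigma\in\mathscr G_r$ and $1\le\sigma\le2$.

\emph{Two indistinguishable models.} To each $(\theta,g)\in(0,1)\times C_b^s$
attach the regression function
$g+(\,\cdot-\theta)_+\in\mathscr F_s(\theta)$. Let $\mu_0$ and $\mu_1$ be given
by this formula for the pairs
\begin{equation}
 (x_k,\;g)\qquad\text{and}\qquad(x_k+d_k,\;g-\tau_k\sigma_k).
 \label{eq:pair}
\end{equation}
Then $\mu_0-\mu_1=\tau_k\sigma+\Delta$, where
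\[
 \Delta(x)=\Big[(x-x_k)_+\wedge d_k-d_k\,S\Big(\frac{x-x_k}{w_k}\Big)\Big]
 -\tau_k\sum_{l>k}S_l(x).
\]
The bracket is bounded by $d_k$, and it vanishes outside $[x_k,x_k+w_k]$ because
$d_k\le w_k$. The last term is bounded by $1/n_k$, by \eqref{eq:choice}.
Lemma~\ref{lem:tv} and \eqref{eq:identities} now give
\begin{equation}
 d_{TV}(P^{n_k}_{\mu_0},P^{n_k}_{\mu_1})^2
 \le C\big(k^{-2}+n_kd_k^2w_k+n_k^{-1}\big)\to0 .
 \label{eq:close}
\end{equation}

\emph{Conclusion.} Suppose that $|\widetilde\theta_n-\theta|=\Oh_p(\rho_n)$ for
every $(\theta,g)$. Then the sets
\[
 E_M=\big\{(\theta,g):\;P^n_\mu(|\widetilde\theta_n-\theta|>M\rho_n)\le1/3
 \text{ for all }n\ge M\big\},\qquad M\in\mathbb N,
\]
cover $(0,1)\times C_b^s$. For fixed $n$, Lemma~\ref{lem:tv} with $\tau=0$ shows
that $P^n_\mu$ is continuous in $(\theta,g)$ for $d_{TV}$. With Fatou's lemma,
this makes the probability above lower semicontinuous in $(\theta,g)$. So each
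$E_M$ is closed, and by Baire's theorem some $E_M$ contains a non-empty open set
$U\times V$.

Fix $g\in V$ and a compact interval in $U$ of positive length. This interval
contains $x_k$ for infinitely many $k$. Since $d_k\to0$ and
$\|\tau_k\sigma_k\|_s\to0$, both pairs \eqref{eq:pair} lie in $E_M$ for all
large such $k$. For large $k$ we also have $n_k\ge M$ and
$d_k>2M\rho_{n_k}$. The event $\{|\widetilde\theta_{n_k}-x_k|\le M\rho_{n_k}\}$
then has probability at least $2/3$ under $\mu_0$ and at most $1/3$ under
$\mu_1$. This contradicts \eqref{eq:close}.
\end{proof}

\end{document}
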